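# SHAPE: Sharp Axes Preconditioning with Exact Regret Constants in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizers such as Shampoo and CASPR summarize matrix-shaped gradients by a row statistic $L$ and a column statistic $R$. We give an algorithm, SHarp Axes PrEconditioning (SHAPE), that combines the two statistics with no leading-order loss from noncommutativity. Its regret bound charges each singular value of the comparator exactly what the optimal one-dimensional algorithm would, and we characterize all attainable bounds of this form. On the spectral-norm ball of radius $D$, the leading term is $\gamma D(\operatorname{tr}L^{1/2}+\operatorname{tr}R^{1/2})/2$, where $\gamma\approx1.30693$ is optimal for every matrix shape. The best previous leading term was $\sqrt2D\operatorname{tr}L^{1/2}$. We prove that this $\sqrt2$ cannot be lowered, so reaching $\gamma$ requires the second axis. For low-rank comparators, the gain over earlier bounds can be polynomial in the dimension.

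## 1 Introduction

Adaptive regularization methods such as Adagrad (Duchi et al., 2011) choose their geometry from the second moments of past gradients. For gradients $G_t\in\mathbb R^{m\times n}$, Shampoo (Gupta et al., 2018) keeps one statistic per axis,
$$L_T=\sum_{t\le T}G_tG_t^\top,\qquad R_T=\sum_{t\le T}G_t^\top G_t .$$
CASPR (Duvvuri et al., 2024) combines their damped versions into $X_T=((\tilde L_T^{-1/4}\otimes I_n+I_m\otimes\tilde R_T^{-1/4})/2)^2$. Its main theorem bounds the regret by
$$\sqrt{2r}\,D_F\operatorname{tr}(X_T^{-1}),\qquad r=\max_t\operatorname{rank}G_t,\quad D_F=\max_t\|W_t-W^*\|_F. \tag{1}$$
Later work obtained stronger guarantees by discarding one axis. The best leading term on the spectral-norm ball is $\sqrt2D\operatorname{tr}L_T^{1/2}$ (Jiang et al., 2026). This falls short of the one-dimensional problem, where the optimal constant for an unknown horizon is $\gamma\approx1.30693$ (Harvey et al., 2020).

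We close this gap by returning to two axes. The obstacle is that the gradient sum, the statistics and the comparator have unrelated singular vectors. We overcome it with a trace inequality, proved by counting the negative eigenvalues of a quadratic matrix pencil.

**Contributions:** Theorem 4.1 bounds the regret on any closed convex domain, for all comparators and horizons at once. Its tuned leading term is always below (1) and does not involve the distance from the iterates to the comparator. Theorem 4.3 shows that every attainable bound of the same form is dominated by ours. Theorem 4.4 shows that no algorithm improves the one-axis constant $\sqrt2$.

**Notation and Standard Matrix Facts.** We write $\|\cdot\|_2$ and $\|\cdot\|_*$ for the spectral and nuclear norms, and $n_-(A)$ for the number of negative eigenvalues of $A$. Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are in decreasing order, the latter padded with zeros. Let
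$$N=m+n,\qquad \ell_T=\operatorname{tr}L_T^{1/2},\qquad \rho_T=\operatorname{tr}R_T^{1/2},\qquad \bar S=\begin{pmatrix}0&S\\S^\top&0\end{pmatrix}.$$
The nonzero eigenvalues of $\bar S$ are $\pm\sigma_i(S)$, and $V_t:=\text{block-diag}(L_t,R_t)=\sum_{s\le t}\bar G_s^2$. For symmetric $A,B$ we use the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$.

## 2 Related Work

**Axes preconditioners.** Xie et al. (2025) and An et al. (2025) analyzed one-sided Shampoo, whose regret is $O(D\ell_T)$. Jiang et al. (2026) obtained $\sqrt2D\ell_T+O(mGD)$ when $\|G_t\|_2\le G$, and showed that their smoothing framework cannot give a smaller constant. Kovalev (2026) removed the gradient bound from the analysis of their projection-free method.

**Sharp scalar bounds.** The constant $\gamma$ appears in the inequalities of Davis (1976) for stopped Brownian motion. The function $\phi$ below is the "erfi potential" of Andoni & Panigrahy (2013) and Harvey et al. (2020). Zhang et al. (2022; 2024) used it for comparator-dependent bounds. Our proof of Theorem 4.3 adapts the square-root stopping boundaries of Harvey et al.

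**Matrix potentials.** Trace exponentials with a variance correction come from matrix concentration (Tropp, 2011). Foster et al. (2018) used them on the nuclear-norm ball. We take improper mixtures over learning rates from Koolen & van Erven (2015). Gong et al. (2025) extended the erfi potential to matrices through mixtures and Golden–Thompson. Their variance parameter is the scalar $T$, which commutes with every matrix. Our eigenvalue counting is inspired by the trace formulas of Frenkel (2023) and Heinävaara (2023).

## 3 A Potential Built from Both Axes

Define the even convex function $\phi$ by $\phi(0)=-1$ and $\phi'(z)=\int_0^ze^{c^2/2}dc$. Then $\phi(z)=z\phi'(z)-e^{z^2/2}$, and $\gamma$ is its positive root. For $\eta>0$ and $w\ge0$, let
$$\psi_\eta(w)=\max_z\{wz-\eta\phi(z)\}=\eta e^{z_w^2/2},\qquad\text{where }\eta\phi'(z_w)=w .$$
This function is increasing and satisfies
$$\gamma w\le\psi_\eta(w)\le\eta+w\big(1+\sqrt{2\log(1+w/\eta)}\big). \tag{2}$$
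The lower bound comes from $z=\gamma$ and is an equality when $\eta=w/\phi'(\gamma)$. The upper bound uses $\phi\ge-1$ and $\phi'(z)\ge e^{(z-1)^2/2}$ for $z\ge1$.

We abbreviate $\psi=\psi_\eta$. For a function $\chi$, define
$$\mathcal B_\chi(W;L,R)=\frac12\sum_{i=1}^m\chi(\sigma_i(W))\sqrt{\lambda_i(L)}+\frac12\sum_{j=1}^n\chi(\sigma_j(W))\sqrt{\lambda_j(R)} .$$
Our target regret is $\mathcal B_\psi$. Given a gradient bound $G>0$ and $V\succeq0$, we use the potential
$$\Phi(S,V)=\frac{\eta}{\sqrt{2\pi}}\int_0^\infty\operatorname{tr}\left[\exp\left(\frac{\tau\bar S-\tau^2V/2}{1+G\tau}\right)-I\right]\frac{d\tau}{\tau^2}. \tag{3}$$
Since $\operatorname{tr}\bar S=0$, the trace and its derivative in $S$ are $O(\tau^2)$ near zero. Both are bounded as $\tau\to\infty$, locally uniformly in $S$. Hence $\Phi$ is finite and differentiable in $S$. It is convex in $S$ because $\operatorname{tr}\exp$ is convex.

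**Lemma 3.1** (one step). *If $\|H\|_2\le G$, then $\Phi(S+H,V+\bar H^2)\le\Phi(S,V)+\langle\nabla_S\Phi(S,V),H\rangle$.*

*Proof.* Let $Y$ be the exponent in (3), and let $a=\tau/(1+G\tau)$. The update adds $a\bar H-\frac{a^2}{2(1-Ga)}\bar H^2$ to $Y$. The series of the logarithm gives $ax-\frac{a^2x^2}{2(1-Ga)}\le\log(1+ax)$ for $|x|\le G$. By Golden–Thompson, the new trace exponential is therefore at most $\operatorname{tr}e^Y+a\operatorname{tr}(e^Y\bar H)$. The last term is the derivative of $\operatorname{tr}e^Y$ in the direction $H$. Integrate over $\tau$. ∎

The main difficulty is to bound $\Phi$ from below without losing a constant factor. The following lemma makes this possible.

**Lemma 3.2** (eigenvalue counts). *Let $A$ be symmetric and $B\succ0$, and put*
$$K(\zeta)=\frac12\int_{\mathbb R}n_-(\nu^2I-2\nu A+\zeta B)\,d\nu .$$
*Then $K$ is continuous, nonincreasing, and zero for large $\zeta$. Let $\xi>0$ have density $\frac{2}{\pi(1+\xi^2)}$. For every $c>0$ and every $Q$ with orthonormal columns,*
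$$K(-c^2)=c\operatorname{tr}B^{1/2}+\mathbb EK(c^2\xi^2), \tag{4}$$
$$C(c):=\mathbb EK(c^2+c^2\xi^2)\ \ge\ \|Q^\top AQ\|_*-c\operatorname{tr}\big((Q^\top BQ)^{1/2}\big). \tag{5}$$

**Lemma 3.3** (lossless trace inequality). *Let $V=\text{block-diag}(L,R)\succ0$ and $S,W\in\mathbb R^{m\times n}$. Put $y_0=\log(\psi(\|W\|_2)/\eta)$. Define $g$ by $g(0)=0$ and $g'(y)=e^y\operatorname{erfc}\sqrt{(y-y_0)_+}$. Then*
$$\frac{\eta}{\sqrt{2\pi}}\int_0^\infty\operatorname{tr}g\big(\tau\bar S-\tau^2V/2\big)\frac{d\tau}{\tau^2}\ \ge\ \langle S,W\rangle-\mathcal B_\psi(W;L,R).$$

Appendix A.1 proves both lemmas. The function $g$ equals $e^y-1$ up to $y_0$ and has slope at most $e^{y_0}$ afterwards. This lets us absorb the denominator $1+G\tau$ in (3).

The algorithm is follow-the-regularized-leader with the regularizer $\Psi_t(W)=\sup_S\{\langle S,W\rangle-\Phi(S,V_t)\}$.

---

**Algorithm 1** SHAPE on a nonempty closed convex set $\mathcal W$

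1. Set $S_0=0$, $L_0=0$, $R_0=0$.
2. For $t=1,2,\dots$:
   - Play $W_t\in\arg\max_{W\in\mathcal W}\{\langle S_{t-1},W\rangle-\Psi_{t-1}(W)\}$.
   - Receive $G_t\in\partial f_t(W_t)$.
   - Set $S_t=S_{t-1}-G_t$, $\;L_t=L_{t-1}+G_tG_t^\top$, $\;R_t=R_{t-1}+G_t^\top G_t$.

---

Without constraints, as in CASPR, the iterate is $W_t=\nabla_S\Phi(S_{t-1},V_{t-1})$. The state has size $O(m^2+n^2)$. A step costs more than a CASPR step, since it involves a one-dimensional integral of matrix exponentials. We analyze the exact update.

### 3.1 Comparison of the SHAPE and CASPR Preconditioners

The potential contains a Kronecker sum. Set $G=0$ in (3), and work in eigenbases of $L,R\succ0$ with eigenvalues $\lambda_i,\mu_j$. The term of $\Phi$ that is quadratic in $S$ equals
$$\frac{\eta}{\sqrt{2\pi}}\sum_{i,j}2S_{ij}^2\int_0^\infty\frac{e^{-\tau^2\lambda_i/2}-e^{-\tau^2\mu_j/2}}{\mu_j-\lambda_i}\frac{d\tau}{\tau^2}=\eta\sum_{i,j}\frac{S_{ij}^2}{\sqrt{\lambda_i}+\sqrt{\mu_j}} .$$
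Near $S=0$, the preconditioner is thus $((L^{1/2}\otimes I_n+I_m\otimes R^{1/2})/2)^{-1}$. This is the family in Lemma 3.2 of Duvvuri et al., continued to $p=-1/2$.

**Lemma 3.4.** *For every positive damping, $\operatorname{tr}(X_T^{-1})\ge\max(\ell_T,\rho_T)$.*

*Proof.* Let $\lambda_i,\mu_j$ be the eigenvalues of $L_T,R_T$, and let $\epsilon$ be the damping. The eigenvalues of $X_T^{-1}$ are
$$4\big((\lambda_i+\epsilon)^{-1/4}+(\mu_j+\epsilon)^{-1/4}\big)^{-2}\ge\min(\sqrt{\lambda_i},\sqrt{\mu_j}).$$
Since $\lambda_i\le\sum_j\mu_j$, their sum over $j$ is at least $\min(\sqrt{\lambda_i},\sum_j\sqrt{\mu_j})=\sqrt{\lambda_i}$. Summing over $i$ gives $\ell_T$. The other axis is symmetric. ∎

## 4 Convergence Guarantees

We work in online convex optimization. The losses $f_t$ are convex, the subgradients satisfy $\|G_t\|_2\le G$ for a known $G$, and $\mathrm{Reg}_T(W)=\sum_{t\le T}(f_t(W_t)-f_t(W))$.

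**Theorem 4.1** (regret of SHAPE). *Fix $\eta>0$. For every $T\ge1$ and $W\in\mathcal W$, with $h=\psi_\eta(\|W\|_2)$,*
$$\mathrm{Reg}_T(W)\le\mathcal B_{\psi_\eta}(W;L_T,R_T)+NGh\Big(1+2\log\frac h\eta\,\log\big(N(T+h/\eta)\big)\Big).$$

The proof is in Appendix A.2. Two choices of $\eta$ in (2) give the following bounds.

**Corollary 4.2.** *(a) With $\eta=D/\phi'(\gamma)$, every $W\in\mathcal W$ with $\|W\|_2\le D$ satisfies*
$$\mathrm{Reg}_T(W)\le\gamma D\,\frac{\operatorname{tr}L_T^{1/2}+\operatorname{tr}R_T^{1/2}}2+O(NGD\log(NT)).$$
*(b) Let $k\le\min(m,n)$ and $\eta=Dk/N$. If also $\operatorname{rank}W\le k$, the leading term is at most*
$$\frac D2\Big(2+\sqrt{2\log(1+N/k)}\Big)\sum_{i\le k}\Big(\sqrt{\lambda_i(L_T)}+\sqrt{\lambda_i(R_T)}\Big).$$

For the converse, fix $m,n$ and let $\mathcal I$ be $[0,D]$ with $D>0$, or $[0,\infty)$. Call $\chi:\mathcal I\to\mathbb R$ *attainable* if some deterministic algorithm, not told $T$, guarantees
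$$\mathrm{Reg}_T(W)\le\mathcal B_\chi(W;L_T,R_T)+o(\sqrt T)\qquad\text{whenever }\|W\|_2\in\mathcal I .$$
The remainder may depend on $W,m,n,G$, but not on the losses.

**Theorem 4.3** (exact characterization). *For every $m,n$, a function $\chi$ is attainable if and only if $\chi\ge\psi_\eta$ on $\mathcal I$ for some $\eta>0$. In particular, by (2), the constant $\gamma$ in Corollary 4.2(a) is optimal for every shape.*

**Theorem 4.4** (one axis forces $\sqrt2$). *Let $c<\sqrt2$, and let $m=n$ be sufficiently large. No deterministic algorithm guarantees*
$$\sup_{\|W\|_2\le D}\mathrm{Reg}_T(W)\le cD\operatorname{tr}L_T^{1/2}+o(\sqrt T),$$
*even if it knows $T$.*

Appendix A.3 proves both lower bounds.

## 5 Comparison of Bounds

We compare leading terms throughout.

### 5.1 CASPR

CASPR starts at zero, so $D_F\ge\|W^*\|_2$. By Lemma 3.4 and $\gamma<\sqrt2$, Corollary 4.2(a) with $D=\|W^*\|_2$ is below (1) on every gradient sequence. When the gradients and the comparator are $n\times n$ orthogonal matrices, (1) is at least of order $n^3\sqrt T$. Our leading term is $\gamma n\sqrt T$.

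### 5.2 One-sided Shampoo

Corollary 4.2(a) improves on $\sqrt2D\ell_T$ whenever $\rho_T\le1.16\,\ell_T$. This includes all symmetric gradient sequences. Other values of $\eta$ suit rectangular parameters. For example, if $n=8m$ and both statistics are multiples of the identity, then $\eta=D/\phi'(2)$ gives $1.32D\ell_T$.

When the axes are very unbalanced, the one-sided bound can be smaller. Theorem 4.4 shows that no bound can beat it by a fixed factor on all sequences. Its remainder, $O(mGD)$, is also smaller than ours.

### 5.3 Low-rank comparators

Let $m=n=k^2$, and let both statistics have eigenvalues $T,T/n,\dots,T/n$. Suppose $W$ has $k$ singular values equal to one and the rest zero. Corollary 4.2(b) gives $O(\sqrt{T\log n})$, whereas $\ell_T$ has order $\sqrt{nT}$.

Changing the norm does not close this gap. For dual Schatten norms,
$$\|W\|_{S_p}\|L_T^{1/2}\|_{S_q}\ge n^{1/(2p)}\max(1,n^{1/q-1/2})\sqrt T\ge n^{1/4}\sqrt T .$$
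This covers the usual adaptive bounds for the spectral, Frobenius and nuclear norms.

## 6 Conclusions and Future Work

The optimal scalar trade-off between comparator size and regret holds unchanged for matrices once both axes are used. The constant on the spectral-norm ball is $\gamma$ for the average of the two axes and, in high dimension, $\sqrt2$ for a single axis. We have not determined the constants for unequal weights on the axes, or whether the factor $\log T$ in the remainder is needed. We have not tested SHAPE empirically.

## A Appendix

### A.1 Proofs of the Trace Inequalities

***Proof of Lemma 3.2.*** The pencil $\nu^2I-2\nu A+\zeta B=(\nu I-A)^2+\zeta B-A^2$ increases with $\zeta$. It is positive definite for large $|\nu|$, and for all $\nu$ once $\zeta$ is large. So $K$ is finite, nonincreasing and eventually zero. Diagonalizing $A$ gives $K(0)=\|A\|_*$.

Compression by $Q$ cannot increase $n_-$, so it suffices to prove (5) for $Q=I$. Put $b=\operatorname{tr}B^{1/2}$.

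*Step 1: a holomorphic function.* Let $a_i(\nu)$ be the eigenvalues of $B^{-1/2}(2\nu A-\nu^2I)B^{-1/2}$. The polynomial
$$p_\zeta(\nu)=\det(\nu^2I-2\nu A+\zeta B)=\det B\prod_i(\zeta-a_i(\nu))$$
is monic in $\nu$. Call its roots $\nu_j(\zeta)$. For real $\zeta\le0$ they are all real. Indeed, a unit null vector $x$ of the pencil gives $\nu^2-2\nu x^*Ax+\zeta x^*Bx=0$, which has nonnegative discriminant.

For $\operatorname{Im}\zeta\ge0$, with arguments taken in $[0,\pi]$, define
$$M_A(\zeta)=\frac1{2\pi}\int_{\mathbb R}\sum_i\big[\log(\zeta-a_i(\nu))-\log|a_i(\nu)|\big]\,d\nu .$$
For large $|\nu|$, each $a_i(\nu)$ is negative and of order $\nu^2$. The integrand is then $O(\nu^{-2})$, locally uniformly in $(A,\zeta)$. Its imaginary part is bounded, and its real part $\log|p_\zeta/p_0|$ has only logarithmic singularities. Thus $M_A$ is well defined, and it is holomorphic for $\operatorname{Im}\zeta>0$.

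For $w\in\mathbb C$, we have $\lim_{s\to\infty}\int_{-s}^s\log|1-w/\nu|\,d\nu=\pi|\operatorname{Im}w|$. Factoring $p_\zeta$ and $p_0$ therefore gives
$$\operatorname{Re}M_A(\zeta)=\frac12\sum_j|\operatorname{Im}\nu_j(\zeta)|\ge0,\qquad\text{with equality for real }\zeta\le0. \tag{6}$$
For real $\zeta$, Sylvester's law of inertia gives $\operatorname{Im}M_A(\zeta)=K(\zeta)$.

The function $M_A(\zeta)$ is jointly continuous in $(A,\zeta)$, up to and including the real axis. For the real part, this follows from (6) and continuity of roots. For the imaginary part, it follows by dominated convergence, because $p_\zeta$ has finitely many zeros. In particular, $K$ is continuous.

Rescaling $\nu$ gives $M_A(s^2\zeta)=sM_{A/s}(\zeta)$ for $s>0$. Also,
$$M_0(\zeta)=\frac1{2\pi}\sum_i\int_{\mathbb R}\log\big(1+\zeta\lambda_i(B)/\nu^2\big)\,d\nu=b\sqrt\zeta .$$
By joint continuity on $|\zeta|=1$, we get $M_A(\zeta)/\sqrt\zeta\to b$ uniformly as $|\zeta|\to\infty$.

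*Step 2: a contour integral.* Let $\zeta_0\in\{0,c^2\}$. Apply Cauchy's theorem to
$$\frac{c\,M_A(\zeta_0+z^2)}{z^2+c^2}$$
on a large quarter disc in the first quadrant, with a small half disc around $ic$ removed. The imaginary parts of the four boundary contributions are as follows.

- The real segment tends to $\frac\pi2\mathbb EK(\zeta_0+c^2\xi^2)$.
- The large arc tends to $\frac\pi2cb$.
- The small clockwise half circle tends to $-\frac\pi2K(\zeta_0-c^2)$.
- The imaginary axis, traversed downwards, gives $-\int\frac{c\operatorname{Re}M_A(\zeta_0-t^2)}{c^2-t^2}\,dt$ over the remaining range of $t>0$.

If $\zeta_0=0$, the last contribution vanishes by (6), which proves (4). If $\zeta_0=c^2$, only $t<c$ contributes to it, so it is nonpositive. Hence $C(c)+cb-K(0)\ge0$, which proves (5). ∎

***Proof of Lemma 3.3.*** Put $Y_\tau=\tau\bar S-\tau^2V/2$ and $J=\int_0^\infty\operatorname{tr}g(Y_\tau)\tau^{-2}d\tau$. We use Lemma 3.2 with $A=\bar S$, $B=V$ and $b=\operatorname{tr}V^{1/2}$. Write $W=\sum_i\sigma_iu_iv_i^\top$, and define $z_i$ by $\eta\phi'(z_i)=\sigma_i$. Then $y_0=z_1^2/2$.

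*Step 1: express $J$ through $K$.* Let $n(\tau,y)$ count the eigenvalues of $Y_\tau$ above $y$ if $y>0$, and below $y$ if $y<0$. Conjugation by $\text{block-diag}(I,-I)$ shows that this count is even in $\tau$. With $\nu=2y/\tau$,
$$Y_\tau-yI=-\frac y{\nu^2}\big(\nu^2I-2\nu\bar S+2yV\big),\qquad\text{so}\qquad\int_0^\infty n(\tau,y)\frac{d\tau}{\tau^2}=\frac{K(2y)}{2|y|}.$$
Thus every locally Lipschitz $q$ with $q(0)=0$ satisfies
$$\int_0^\infty\operatorname{tr}q(Y_\tau)\frac{d\tau}{\tau^2}=\int_{\mathbb R}q'(y)K(2y)\frac{dy}{2y},$$
provided the right side converges absolutely.

Take $q=g-\operatorname{clip}$, where $\operatorname{clip}$ is the projection onto $[-\delta^2/2,\delta^2/2]$. Absolute convergence holds because $g'(y)=1+O(|y|^{1/2})$ near zero, $K$ is eventually zero, and $K(-c^2)\le cb+K(0)$ by (4).

Since $\operatorname{tr}\operatorname{clip}(\tau\bar S)=0$, Weyl's inequality gives $|\operatorname{tr}\operatorname{clip}(Y_\tau)|\le\frac N2\min(\tau^2\|V\|_2,\delta^2)$. So $\operatorname{clip}$ contributes $O(\delta)$ on the left. The range $|y|<\delta^2/2$ contributes $O(\delta)$ on the right. Substituting $y=\pm x^2/2$ gives
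$$J=\lim_{\delta\to0}\int_\delta^\infty\Big[g'(x^2/2)K(x^2)-e^{-x^2/2}K(-x^2)\Big]\frac{dx}x .$$

*Step 2: eliminate the negative arguments.* By (4),
$$\int_\delta^\infty e^{-x^2/2}K(-x^2)\frac{dx}x=b\int_\delta^\infty e^{-x^2/2}dx+\mathbb E\int_{\delta\xi}^\infty e^{-x^2/(2\xi^2)}K(x^2)\frac{dx}x .$$
Move the last lower limit from $\delta\xi$ to $\delta$. The inner integral changes by at most $K(0)|\log\xi|$, and the change tends to $K(0)\log\xi$. This has mean zero, because $\xi$ and $1/\xi$ have the same law.

The same symmetry and the standard integral $\mathbb Ee^{-a^2\xi^2}=e^{a^2}\operatorname{erfc}a$, valid for $a\ge0$, give
$$g'(x^2/2)-\mathbb Ee^{-x^2/(2\xi^2)}=\sqrt{\frac2\pi}\,e^{x^2/2}\int_{\sqrt{(x^2-z_1^2)_+}}^xe^{-t^2/2}dt=\sqrt{\frac2\pi}\int_0^{\min(x,z_1)}\frac{ce^{c^2/2}}{\sqrt{x^2-c^2}}\,dc .$$
Substituting $x^2=c^2(1+\xi^2)$ shows that $C(c)=\frac2\pi\int_c^\infty\frac{cK(x^2)}{x\sqrt{x^2-c^2}}dx$. Tonelli's theorem now yields
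$$\frac{\eta J}{\sqrt{2\pi}}=-\frac{\eta b}2+\frac\eta2\int_0^{z_1}e^{c^2/2}C(c)\,dc. \tag{7}$$

*Step 3: choose a subspace for each $c$.* Let $k$ be the number of indices with $z_i>c$. Apply (5) with $Q=\text{block-diag}([u_1\cdots u_k],[v_1\cdots v_k])$. The nuclear norm of a square matrix dominates its trace, and the eigenvalues of a compression interlace those of the full matrix. Hence
$$C(c)\ge\sum_{i:z_i>c}\Big(2u_i^\top Sv_i-c\sqrt{\lambda_i(L)}-c\sqrt{\lambda_i(R)}\Big).$$
Insert this into (7), using $\eta\int_0^{z_i}e^{c^2/2}dc=\sigma_i$ and $\eta\int_0^{z_i}ce^{c^2/2}dc=\psi(\sigma_i)-\eta$. Since $\psi(0)=\eta$, the result is $\langle S,W\rangle-\mathcal B_\psi(W;L,R)$. ∎

### A.2 Regret Bound Analysis of SHAPE

Rescaling the losses, assume $G=1$. Fix $T$ and $W$, and put $y_0=\log(h/\eta)$ and $\Lambda=30N(T+h/\eta)\ge120$. We first bound $\Psi_T(W)=\sup_S\{\langle S,W\rangle-\Phi(S,V_T)\}$, and then show that it bounds the regret.

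*Large $S$.* Let $s=\|S\|_2>\Lambda$ and $t\le T$, so that $V_t\preceq TI$. For $\tau\le1$, the exponent in (3) has trace at least $-\tau^2NT/2$ and largest eigenvalue at least $\tau(s-T/2)/2$. Use $e^x-1\ge x+x_+^2/2$ on this range, and $e^x-1\ge-1$ for $\tau>1$. Since $T\le s/60$ and $NT/2+N\le s/20$,
$$\Phi(S,V_t)\ge\frac\eta{\sqrt{2\pi}}\Big(\frac{(s-T/2)^2}8-\frac{NT}2-N\Big)\ge\frac{\eta s^2}{30}\ge sNh\ge\langle S,W\rangle .$$
Such $S$ contribute at most zero to the supremum. This also shows that every $\Psi_t$ is finite.

*Bounded $S$.* Let $\|S\|_2\le\Lambda$. Let $x$ be an eigenvalue of $\tau\bar S-\tau^2V_T/2$, and put $\tilde x=x-3\tau^2/2$. With $g$ from Lemma 3.3, we bound
$$\Delta=g(\tilde x)-\big(e^{x/(1+\tau)}-1\big).$$
If $\tilde x\le0$, then $\tilde x\le x/(1+\tau)$, so $\Delta\le0$.

Otherwise, put $u=\min(\tilde x,y_0)$. Since $g'(y)\le e^{\min(y,y_0)}$, we have $g(\tilde x)+1\le e^u(1+\tilde x-u)$. The tangent to the exponential at $u+\log(1+\tau)$ gives
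$$e^{x/(1+\tau)}\ge e^u\big[x+(1+\tau)(1-u-\log(1+\tau))\big].$$
Subtracting and using $(1+\tau)\log(1+\tau)-\tau\le\tau^2/2$, we get $\Delta\le e^u\tau(u-\tau)$. As $u\le\min(y_0,\tau\Lambda)$, both cases satisfy
$$\Delta\le e^{y_0}\tau\min(y_0,\tau\Lambda)\,\mathbf 1\{\tau<y_0\}.$$
The right side integrates against $\tau^{-2}d\tau$ to $e^{y_0}y_0(1+\log\Lambda)$.

Sum over the $N$ eigenvalues and apply Lemma 3.3 to $V_T+3I$. This gives
$$\Psi_T(W)\le\mathcal B_\psi(W;L_T+3I,R_T+3I)+\frac{Nhy_0(1+\log\Lambda)}{\sqrt{2\pi}} .$$
Removing the shifts $3I$ costs at most $\frac{\sqrt3}2Nh$. Also $(1+\log\Lambda)/\sqrt{2\pi}\le2\log(N(T+h/\eta))$, because $N(T+h/\eta)\ge4$. So $\Psi_T(W)$ is at most the bound in Theorem 4.1.

*Telescoping.* Each $\Psi_t$ is finite and convex. It is superlinear because $\Phi$ is finite. Hence $P_t=\max_{U\in\mathcal W}\{\langle S_t,U\rangle-\Psi_t(U)\}$ is attained, and $P_0\le\Phi(0,0)=0$.

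By optimality of $W_t$, some $\Theta\in\partial\Psi_{t-1}(W_t)$ satisfies $\langle S_{t-1}-\Theta,U-W_t\rangle\le0$ for all $U\in\mathcal W$. By conjugacy, $W_t=\nabla_S\Phi(\Theta,V_{t-1})$ and $\Phi(\Theta,V_{t-1})=\langle\Theta,W_t\rangle-\Psi_{t-1}(W_t)$. For $U\in\mathcal W$, Fenchel's inequality and Lemma 3.1 give
$$\begin{aligned}\langle S_t,U\rangle-\Psi_t(U)&\le\langle S_{t-1}-\Theta,W_t\rangle+\Phi(\Theta-G_t,V_t)\\&\le\langle S_{t-1}-\Theta,W_t\rangle+\Phi(\Theta,V_{t-1})-\langle G_t,W_t\rangle\\&=P_{t-1}-\langle G_t,W_t\rangle .\end{aligned}$$
Therefore $\sum_t\langle G_t,W_t\rangle\le-P_T\le\sum_t\langle G_t,W\rangle+\Psi_T(W)$. Convexity of the losses gives $\mathrm{Reg}_T(W)\le\Psi_T(W)$, which proves Theorem 4.1. ∎

### A.3 Lower Bounds

Both proofs use linear losses and $G=1$.

***Proof of Theorem 4.3.*** Sufficiency follows from Theorem 4.1. Suppose that $\chi$ is attainable.

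*Reduction to one dimension.* Let $P\in\mathbb R^{m\times n}$ have ones on its diagonal and zeros elsewhere. Take $G_t=-\varepsilon_tP$ with $\varepsilon_t=\pm1$, and put
$$\Sigma_t=\sum_{s\le t}\varepsilon_s,\qquad Z_t=\frac1{\min(m,n)}\sum_{s\le t}\varepsilon_s\langle P,W_s\rangle .$$
For each $w\in\mathcal I$, the comparators $\pm wP$ give, uniformly over sign sequences,
$$Z_t\ge w|\Sigma_t|-(\chi(w)+o(1))\sqrt t. \tag{8}$$
In particular, $Z_t\ge-C_0\sqrt t$ for some constant $C_0$. Under fair random signs, $Z_t$ is a martingale. Define
$$-\eta=\liminf_{t\to\infty,\ t\text{ even}}\ \min\{Z_t/\sqrt t:\Sigma_t=0\},$$
where the minimum is over sign sequences.

This limit inferior is at least $-C_0$. To see that it is finite, stop the walk at its first zero in $[t,2t]$, or at $2t$ if there is none. A zero occurs with probability bounded away from zero. The stopped $Z$ has mean zero and is at least $-C_0\sqrt{2t}$. So $Z=O(\sqrt t)$ at one of these zeros.

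*A stopping time.* Fix $z,\delta>0$ and $w\in\mathcal I$. Choose a large $t_0$ and a prefix with $\Sigma_{t_0}=0$ and $Z_{t_0}\le(\delta-\eta)\sqrt{t_0}$. Continue with fair signs. Let $\theta$ be the first $t>t_0$ at which either $|\Sigma_t|\ge z\sqrt t$, or both $t\ge2t_0$ and $\Sigma_t=0$. Put
$$\alpha=\mathbb E[\sqrt\theta;\Sigma_\theta\ne0],\qquad\beta=\mathbb E[\sqrt\theta;\Sigma_\theta=0].$$
The central limit theorem at time $2t_0$ gives $\alpha\ge p_z\sqrt{t_0}$ for large $t_0$, where $p_z>0$ depends only on $z$.

The function $U(t,x)=\sqrt t\,\phi(x/\sqrt t)$ solves $U_t+\frac12U_{xx}=0$. By Taylor's theorem, the conditional drift of $U(t,\Sigma_t)$ before $\theta$ is $O_z(t^{-3/2})$ per step. The total drift is therefore $O_z(1)$.

For $t_0\le t\le\theta$ we have $|\Sigma_t|\le z\sqrt t+1$. Convexity of $\phi$ then gives
$$\sqrt t\le\phi'(z+1)|\Sigma_t|-U(t,\Sigma_t).$$
Moreover, $\mathbb E|\Sigma_{t\wedge\theta}|$ is constant for $t\ge2t_0$, since from then on the walk stops at zero. Hence $\mathbb E\sqrt\theta<\infty$.

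*Conclusion.* Dominated convergence for $U$ gives $\phi(z)\alpha-\beta=-\sqrt{t_0}+O_z(1)$. Fatou's lemma gives $\mathbb EZ_\theta\le Z_{t_0}$. For large $t_0$, (8) and the definition of $\eta$ then imply
$$(wz-\chi(w)-\delta)\alpha-(\eta+\delta)\beta\le(\delta-\eta)\sqrt{t_0}.$$
Eliminating $\beta$, we obtain
$$\big[wz-\chi(w)-\delta-(\eta+\delta)\phi(z)\big]\alpha\le2\delta\sqrt{t_0}+O(1).$$
Divide by $\alpha$, let $t_0\to\infty$, and then let $\delta\to0$. This shows that $\chi(w)\ge wz-\eta\phi(z)$ for all $z>0$. Taking $w>0$ and $z\to\infty$ forces $\eta>0$. The supremum over $z$ now gives $\chi\ge\psi_\eta$. ∎

***Proof of Theorem 4.4.*** Let $\kappa$ be a multiple of $(m!)^2$. Put $q_m=\kappa/m^2$, and $q_j=\kappa/j^2-\kappa/(j+1)^2$ for $j<m$. These weights follow the near-extremal sequence for Copson's inequality with exponent $1/2$. They satisfy $q_j\ge2\kappa/(j(j+1)^2)$.

Start with $\mathcal E_m=\mathbb R^m$, and run phases $j=m,\dots,1$. In phase $j$, let $u$ pass $q_j$ times through an orthonormal basis of the $j$-dimensional space $\mathcal E_j$. Play the gradients $\pm ue_j^\top$ with independent fair signs. Let $x_j\in\mathcal E_j$ be the resulting $j$-th column of the gradient sum. Choose $\mathcal E_{j-1}$ to be a hyperplane of $\mathcal E_j$ orthogonal to $x_j$.

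The columns are orthogonal, so $\|S_T\|_*=\sum_j\|x_j\|$. We have $\mathbb E\|x_j\|^2=jq_j$ and $\mathbb E\|x_j\|^4\le j(j+2)q_j^2$. By Hölder's inequality,
$$\mathbb E\|x_j\|\ge\frac{(\mathbb E\|x_j\|^2)^{3/2}}{(\mathbb E\|x_j\|^4)^{1/2}}\ge j\sqrt{\frac{q_j}{j+2}}\ge\frac{\sqrt{2\kappa}}{j+3}.$$
The learner's expected loss is zero. With $H_m=\sum_{j\le m}1/j$, its expected regret on the ball is therefore
$$D\,\mathbb E\|S_T\|_*\ge D\sqrt{2\kappa}\,(H_m-2).$$

On the other hand, $L_T=\sum_jq_j\Pi_j$, where $\Pi_j$ projects onto $\mathcal E_j$. The spaces are nested, so the eigenvalues of $L_T$ are $\sum_{j\ge i}q_j=\kappa/i^2$ on every outcome. Thus $\ell_T=\sqrt\kappa H_m$ and $T=\operatorname{tr}L_T\le2\kappa$.

Letting $\kappa\to\infty$ shows that any valid constant satisfies $c\ge\sqrt2(1-2/H_m)$. This tends to $\sqrt2$ as $m\to\infty$. ∎
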